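# Local-EM and Right Censoring: When Does the Estimate Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-EM density estimate for interval-censored failure times is a fixed point of an iteration that alternates conditional expectation with kernel smoothing. Existence theorems for such fixed points assume a finite partition or a compact domain, but one right-censored time makes the domain unbounded. We study the locally constant algorithm on $\mathbb R^d$ for *anchored* samples. For a Gaussian kernel this means only that some subject has no right-censored time. For elliptical kernels with a log-concave profile, we show that every anchored sample has a fixed point if and only if Brownian motion, in the metric of the kernel, has infinite mean exit time from each face of the positive orthant. The same condition characterizes the kernels whose iterates are always tight.

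The condition does not involve the bandwidth. It always holds on the line. In the plane it says that the kernel is not negatively correlated. A spherical kernel satisfies it only when $d\le2$, and some kernel satisfies it if and only if $d\le4$. When it fails, moderate censoring can be fatal. For three failure times, a spherical Gaussian kernel, and subjects who experience all events or none by a common closing date, no bandwidth yields an estimate once the censored fraction exceeds $1-\Gamma(3/4)^4/\pi\approx0.282$.

**Keywords:** density estimation; EMS algorithm; exit times from cones; interval and right censoring; local likelihood; self-consistency

## 1 Introduction

In this paper we ask whether the local-EM density estimate exists when some failure times are right censored. Fan, Stafford and Brown (2011) allow an observed interval to have right endpoint $\infty$, and they pose the density estimation problem on all of $\mathbb R$ or $\mathbb R^2$. In the bivariate case they use a circular kernel and two elliptical kernels, tilted by $\pm45$ degrees, and read the tilt as a prior preference. We find that under right censoring the two tilts behave very differently. One always produces an estimate from an anchored sample, and the other may produce none.

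Fixed points of smoothed EM iterations have been studied before. Latham (1995) proves existence for the EMS algorithm of Silverman et al. (1990) on a finite partition. Braun et al. (2005) and Fan et al. (2011) study convergence at large bandwidths, also on a finite partition. The closest result we know for the continuous iteration is that of Crucinio et al. (2023), who prove existence on a compact domain when the observation density is continuous and positive. In these settings mass cannot escape to infinity. Nor is existence in doubt for the unsmoothed algorithm of Turnbull (1976), since any density that maximizes the likelihood is self-consistent.

The smoothing step changes this. Suppose some subjects are censored in every coordinate, so that the E-step must place a prescribed mass in an orthant. Repeated smoothing makes that mass perform a random walk. It enters the orthant from the rest of the sample and eventually leaves. If the mean exit time is finite, the orthant can hold only a limited mass in equilibrium. Subjects censored in only some coordinates lead to the same question on the faces of the orthant. We show that these are the only obstructions.

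Exit times from cones are well understood; see Spitzer (1958), DeBlassie (1987) and Bañuelos and Smits (1997). The role of the sign of the correlation for a walk in a quadrant appears in Klein Haneveld and Pittenger (1990), and homogeneous Lyapunov functions like the one we use are standard there and in MacPhee et al. (2013). Our induction over faces resembles the use of induced chains in Fayolle et al. (1995). The loss of mass is analogous to condensation in the model of Kingman (1978).

The paper is organized as follows. In §2 we fix notation and state the main theorem. Sufficiency is proved in §3 and necessity in §4. The examples of §5 identify the critical dimensions, give an exact censoring threshold, and show that failure can occur on an open set of sample frequencies. We close with a discussion in §6.

## 2 Notation and the main result

### 2.1 The data and the algorithm

Each subject has $d$ failure times, which are known to lie in a box. Denote the distinct boxes by
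$$S_i=\prod_{j=1}^d(L_{ij},R_{ij}),\qquad -\infty<L_{ij}<R_{ij}\le\infty,\qquad i=1,\dots,m,$$
and their relative frequencies by $w_i>0$. The *pattern* of $S_i$ is $J_i=\{j:R_{ij}=\infty\}$.

An *elliptical kernel* is a probability density $K(x)=\kappa(x^T\Omega x)$, where $\Omega$ is positive definite and the profile $\kappa$ is bounded and non-increasing. The bandwidth is absorbed into $\Omega$. We call $K$ *regular* if $\kappa$ is also log-concave, in which case $\kappa$ decays at least exponentially. The Gaussian, uniform, Epanechnikov and biweight kernels are regular.

Write $\lambda(S)=\int_S\lambda$. The locally constant local-EM algorithm is
$$\lambda^{r+1}(x)=\sum_iw_i\,\mathrm E_{\lambda^r}[K(X-x)\mid X\in S_i]=K*(V^r\lambda^r)(x),\tag{1}$$
where
$$V^r=\sum_ia_i^r1_{S_i},\qquad a_i^r=w_i/\lambda^r(S_i).$$
A *starting value* is any probability density giving positive mass to every $S_i$. A *fixed point* is a starting value left unchanged by (1).

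Since $K$ is bounded below near the origin, there is a $\gamma>0$ with $\int_{S_i}K(x'-x)\,dx'\ge\gamma$ for all $i$ and all $x\in S_i$. We take $\gamma$ small enough that this remains true for the boxes $S_i\cap(-\infty,N)^d$ for all large $N$. Then $\lambda^{r+1}(S_i)\ge\gamma w_i$, so for $r\ge1$
$$w_i\le a_i^r\le1/\gamma,\qquad V^r\le\bar V:=m/\gamma.\tag{2}$$

Two boxes are *linked* if $\iint_{S_i\times S_l}K(x-x')\,dx\,dx'>0$. A sample is *anchored* if every box is joined to a bounded box by a chain of links. For a Gaussian kernel, one bounded box suffices.

### 2.2 The cones of a kernel

For a nonempty $J\subseteq\{1,\dots,d\}$ define
$$\mathcal C_J=\Omega_{JJ}^{1/2}(0,\infty)^J.$$
This is a face of the positive orthant, drawn in the metric $\Omega$. Let $p_J$ be the degree of the homogeneous harmonic function that is positive in $\mathcal C_J$ and vanishes on its boundary. If $|J|=1$ then $p_J=1$. Otherwise $p_J(p_J+|J|-2)$ is the first Dirichlet eigenvalue of the intersection of $\mathcal C_J$ with the unit sphere.

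The exit time $\tau$ of standard Brownian motion started at $z\in\mathcal C_J$ satisfies
$$\mathrm P_z(\tau>t)\sim c(z)\,t^{-p_J/2},\qquad c(z)>0\tag{3}$$
(DeBlassie, 1987; Bañuelos and Smits, 1997). So the mean exit time is infinite exactly when $p_J\le2$.

The exponent is unchanged when $\Omega$ is rescaled, and it decreases strictly when a convex cone is enlarged. It is continuous in $\Omega$, because a linear map near the identity changes Rayleigh quotients on the sphere by a factor near one. For $J=\{j,l\}$ the cone is a wedge of angle $\alpha$ with $\cos\alpha=\Omega_{jl}/\sqrt{\Omega_{jj}\Omega_{ll}}$, and $p_J=\pi/\alpha$. Hence
$$p_{\{j,l\}}\le2\iff\Omega_{jl}\le0.\tag{4}$$

**Theorem 2.1.** *Let $K$ be a regular kernel, and let $\mathcal J$ be a nonempty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. The following are equivalent.*

*A. $p_J\le2$ for every nonempty $J\in\mathcal J$.*

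*B. Every anchored sample with patterns in $\mathcal J$ has a fixed point.*

*C. For every such sample and every starting value, the iterates are tight.*

Theorem 3.1 shows that A implies B and C. Theorem 4.1 shows that both fail when A fails.

### 2.3 A random walk

Let $Z_k$ be the random walk with step density $K$. Iterating (1) gives
$$\int\phi\,\lambda^t=\int\lambda^s(x)\,\mathrm E_x\Big[\phi(Z_{t-s})\prod_{k=0}^{t-s-1}V^{s+k}(Z_k)\Big]dx.\tag{5}$$

For a given $J$, write $x=(x_J,y)$ and $Z_k=(Z_k^J,Y_k)$, and put $A=-\Omega_{JJ}^{-1}\Omega_{JJ^c}$. For a step $(\xi,\eta)$, completing the square writes the quadratic form as $|\zeta|^2+q(\eta)$, where $\zeta=\Omega_{JJ}^{1/2}(\xi-A\eta)$ and $q\ge0$. Therefore
$$Z_k^J=Z_0^J+A(Y_k-Y_0)+\Xi_k,\qquad \Xi_k=\Omega_{JJ}^{-1/2}(\zeta_1+\dots+\zeta_k).\tag{6}$$
Given the path $Y$, the $\zeta_k$ are independent and spherically symmetric, with densities proportional to $\kappa(|\zeta|^2+q(\eta_k))$.

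When $J^c$ is empty we regard $\mathbb R^{J^c}$ as one point of unit measure. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the vector of ones.

## 3 Kernels that retain mass

**Theorem 3.1.** *Let $K$ be regular and the sample anchored. Suppose $p_J\le2$ for every nonempty $J$ contained in some $J_i$. Then (1) has a fixed point. Moreover there are $C,\delta>0$ such that, for every starting value and every $R>0$,*
$$\limsup_{r\to\infty}\lambda^r\{|x|>R\}\le Ce^{-\delta R}.$$

We assume these hypotheses throughout this section. Since the weights $a_i^r$ need not settle down, we treat them as an arbitrary sequence. Call $(\lambda^r,a^r)$ *admissible* if

- $\lambda^r\ge0$, $\int\lambda^r\le1$ and $\lambda^{r+1}=K*(V^r\lambda^r)$;
- (2) holds, and $a_i^r\lambda^r(S_i)=w_i$ for every *bounded* $S_i$.

The iterates of (1) are admissible from $r=1$ on. All constants and starting indices below are uniform over admissible sequences.

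Fix $b$ larger than every finite endpoint. Let $S_i^J$ be the projection of $S_i$ onto $\mathbb R^{J^c}$, and set
$$V_J^r=\sum_{i:\,J\subseteq J_i}a_i^r1_{S_i^J},\qquad F_J=\bigcup_{i:\,J\subseteq J_i}S_i^J,\qquad Q^J_{s,t}(y)=\mathrm E_y\prod_{k=0}^{t-s-1}V_J^{s+k}(Y_k).$$
Then $V^r(x)=V_J^r(y)$ whenever $x_J>b\mathbf 1$. Thus $Q^J_{s,t}$ is the growth factor of mass that lies far out in the coordinates $J$. Its supremum norm satisfies $\|Q^J_{s,u}\|\le\|Q^J_{s,t}\|\,\|Q^J_{t,u}\|$. The main step is to show that such mass dies out.

**Proposition 3.1.** *For every nonempty $J$ there are $r_J$, $C$ and $\theta<1$ such that every admissible sequence satisfies*
$$\|Q^J_{s,t}\|\le C\theta^{t-s}\qquad(r_J\le s\le t).\tag{7}$$

### 3.1 Four lemmas

Let $B$ be a bounded box and write $K_Bg=K*(1_Bg)$. Since $K$ is bounded below near the origin, for every large $k$ there is a $c>0$ with
$$K_B^k\,g\ge c\int_Bg\quad\text{on }B,\qquad\text{for all }g\ge0.\tag{8}$$

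**Lemma 3.1.** *For every $R$ there is a $c>0$ such that $\lambda^r\ge c$ on $\bigcup_iS_i\cap(-R,R)^d$ for all large $r$.*

*Proof.* Enlarge $R$ so that the boxes $B_i=S_i\cap(-R,R)^d$ keep all their links, and $B_i=S_i$ when $S_i$ is bounded. Suppose $\lambda^r(B_i)$ is bounded below for large $r$. Since $V^r\ge w_i$ on $B_i$, (8) bounds $\lambda^r$ below on $B_i$ for large $r$. One more step bounds $\lambda^r(B_l)$ below for each $B_l$ linked to $B_i$. Bounded boxes have $\lambda^r(S_i)\ge\gamma w_i$, and the sample is anchored. ∎

**Lemma 3.2.** *If $p_J\le2$, then $\mathrm P(\Xi_k>-\mathbf 1\text{ for all }k\le t\mid Y)\ge c/(1+t)$ almost surely.*

*Proof.* Condition on $Y$. By log-concavity, $\kappa(s+q)/\kappa(s)$ is non-increasing in $s$. Hence $|\zeta_k|$ is stochastically largest when $q=0$, and its eighth moment is bounded by a constant.

Start a Brownian motion at $z=\Omega_{JJ}^{1/2}\mathbf 1$, independently of the radii $|\zeta_k|$. Stop it successively when it has moved distances $|\zeta_1|,|\zeta_2|,\dots$. By spherical symmetry the stopped positions have the joint law of the sums $z+\zeta_1+\dots+\zeta_k$. The event in the lemma is that these sums stay in $\mathcal C_J$.

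The durations are independent with bounded fourth moments. So, for a suitable $C$, the first $t$ of them add to more than $Ct$ with probability $O(t^{-2})$. By (3), the Brownian motion stays in $\mathcal C_J$ until time $Ct$ with probability at least $c/t$. This proves the bound for large $t$, and monotonicity in $t$ gives the rest. ∎

The next lemma shows that the coupling term in (6) cannot push the walk far towards the boundary.

**Lemma 3.3.** *If $J$ is nonempty and contained in some $J_i$, then every coordinate of $Ay$ is bounded below on $F_J$.*

*Proof.* By (4), the positive definite matrix $\Omega_{JJ}$ has non-positive off-diagonal entries. Its inverse is therefore entrywise non-negative. Take $l\notin J$. If $J\cup\{l\}$ lies in some pattern, then (4) gives $\Omega_{Jl}\le0$. So column $l$ of $A$ is non-negative, and $y_l$ is bounded below on $F_J$. If $J\cup\{l\}$ lies in no pattern, then $y_l$ is bounded on $F_J$. ∎

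**Lemma 3.4.** *Let $J$ be any subset, possibly empty, and suppose (7) holds for all its proper supersets. Then there are $T\ge1$ and a bounded $D\subseteq\mathbb R^{J^c}$ such that $Q^J_{s,s+T}\le1/4$ outside $D$ for all large $s$.*

*Proof.* Choose $T$ so that $\|Q^{J\cup\{l\}}_{s,s+T}\|\le1/8$ for all $l\notin J$ and all large $s$. If $y_l$ is large enough, coordinate $l$ of the walk stays above $b$ for $T$ steps, except on an event of probability at most $\bar V^{-T}/8$. While it does so, $V_J$ and $V_{J\cup\{l\}}$ agree along the path. Hence $Q^J_{s,s+T}(y)\le1/4$. If some $y_l$ is below every left endpoint, then $Q^J_{s,s+T}(y)=0$. ∎

### 3.2 Decay on the faces

**Proof of Proposition 3.1:** We use downward induction on $|J|$. If $J$ lies in no pattern, then $V_J^r=0$ and (7) is trivial.

**Induction Step:** Let $J$ lie in some pattern, and assume (7) for its proper supersets, if there are any. We drop the superscript $J$. Take $T$ and $D$ from Lemma 3.4, and choose a bounded set $D'$ with $\bar V^T\mathrm P_y(Y_T\notin D')\le1/2$ for $y\in D$. Put $I(s,t)=\int_{D'}Q_{s,t}(y)\,dy$.

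Apply the Markov property at time $T$ and split according to whether $Y_T\in D'$. As $Y_T$ has a bounded density,
$$\|Q_{s,t}\|\le\tfrac12\|Q_{s+T,t}\|+C\,I(s+T,t)\tag{9}$$
for large $s$ and $t\ge s+T$.

Next we bound $I$ using the total mass. Let $G=\{x_J>b\mathbf 1\}$, and define
$$P^sf=K*(1_GV^sf),\qquad g^{s+1}=K*(1_{G^c}V^s\lambda^s).$$
Then $\lambda^{s+1}=g^{s+1}+P^s\lambda^s$. Sorting mass by its last visit to $G^c$ gives
$$\lambda^t\ge\sum_{s\le t}P^{t-1}\cdots P^sg^s.\tag{10}$$

By Lemma 3.3 there is a $b'>b$ such that $b'\mathbf 1+A(y'-y)\ge(b+1)\mathbf 1$ for all $y\in D'$ and $y'\in F_J$. Put
$$H=(b',b'+1)^J\times(D'\cap F_J).$$
For large $R$, the set $H$ is covered by the boxes $B_i=S_i\cap G\cap(-R,R)^d$ with $J\subseteq J_i$. Each $B_i$ is adjacent to a bounded box inside $S_i\setminus G$, so Lemma 3.1 gives $g^s(B_i)\ge c$ for large $s$. By (8) there is then a fixed $k_0$ with $P^{s+k_0-1}\cdots P^sg^s\ge c1_H$ for large $s$. Inserting this in (10) and integrating, we obtain, for some $r$,
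$$1\ge c\sum_{s=r}^{t-1}\int_H\mathrm E_x\prod_{k=0}^{t-s-1}(1_GV^{s+k})(Z_k)\,dx.$$

Let $x=(x_J,y)\in H$. If $Y_k\in F_J$ and $\Xi_k>-\mathbf 1$, then (6) shows that $Z_k\in G$, where $V$ equals $V_J$. Conditioning on $Y$ and using Lemma 3.2, the expectation is at least $c\,Q_{s,t}(y)/(1+t-s)$. Since $Q_{s,t}$ vanishes off $F_J$ for $s<t$, and $I(t,t)$ is a constant,
$$\sum_{s=r}^t\frac{I(s,t)}{1+t-s}\le C.\tag{11}$$

Increase $r$ so that (9) holds for $s\ge r$, and let
$$\sigma_t=\sum_{s=r}^t\frac{\|Q_{s,t}\|}{1+t-s}.$$
The terms with $s>t-T$ are bounded. For the others, use (9) and replace the denominator by the smaller number $1+t-s-T$. With (11) this gives $\sigma_t\le\frac12\sigma_t+C$. Hence $\sigma_t\le C_1$ for a constant $C_1$.

The harmonic series diverges, so we can choose $M$ with $\sum_{k=1}^M(1+k)^{-1}>2C_1$. For every $t\ge r+M$ there is then a $k\in\{1,\dots,M\}$ with $\|Q_{t-k,t}\|\le1/2$. Applying this repeatedly, backwards from $t$, gives
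$$\|Q_{s,t}\|\le\bar V^M\,2^{1-(t-s)/M}\qquad(r\le s\le t).\qquad∎$$

### 3.3 Tightness and existence

**Proof of Theorem 3.1:** By Proposition 3.1, Lemma 3.4 applies with $J=\emptyset$. Take its $T$ and $D$, and choose $\delta>0$ with $\bar V^T(\mathrm E_0e^{\delta|Z_T|}-1)\le1/4$. The function $W(x)=\exp\{\delta\min(|x|,R)\}$ satisfies $W(x')\le W(x)e^{\delta|x'-x|}$. Treating $x\notin D$ and $x\in D$ separately, we get for large $s$
$$\mathrm E_x\Big[W(Z_T)\prod_{k=0}^{T-1}V^{s+k}(Z_k)\Big]\le\tfrac12W(x)+C,\tag{12}$$
with $C$ independent of $R$. By (5), $\int W\lambda^{s+T}\le\frac12\int W\lambda^s+C$. Hence $\limsup_r\int W\lambda^r\le2C$, which gives the tail bound.

For existence, replace each $S_i$ by $S_i^N=S_i\cap(-\infty,N)^d$. The resulting map is continuous on the closed convex set of densities with $\lambda(S_i^N)\ge\gamma w_i$ for all $i$. It maps this set into itself. Its image lies in the closed convex hull of a compact family of translates of $K$, so it is relatively compact in $L^1$. Schauder's theorem gives a fixed point $\lambda_N=K*(V_N\lambda_N)$, with weights $a^N$ satisfying (2).

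The $\lambda_N$ are bounded by $\sup K$. They are also equicontinuous, being convolutions of $K$ with uniformly bounded functions. Along a subsequence, $\lambda_N\to\lambda$ locally uniformly and $a^N\to a$. With $V=\sum a_i1_{S_i}$, dominated convergence gives $\lambda=K*(V\lambda)$. The constant sequence $(\lambda,a)$ is admissible, so (12) holds for $V$.

Since $V_N\le(1+o(1))V$, (12) holds for $V_N$ with right side $\frac34W+2C$ once $N$ is large. Thus $\int W\lambda_N\le8C$ for every $R$. The subsequence is therefore tight and converges in $L^1$. It follows that $\int\lambda=1$ and $a_i\lambda(S_i)=w_i$ for all $i$. ∎

**Remark:** The limit $(\lambda,a)$ can be constructed for any sample. The exponents $p_J$ were used only to obtain (7) for this constant sequence. Whenever (7) holds for it for all nonempty $J$, the limit is a fixed point.

## 4 Kernels that lose mass

Two distinct boxes suffice for the converse, and regularity can be weakened to a moment condition.

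**Theorem 4.1.** *Let $K$ be an elliptical kernel. Suppose that $p_J>2$ and*
$$\int_0^\infty t^{|J|+1}\kappa(t^2)\,dt<\infty.\tag{13}$$
*Choose $\ell$ so that $K$ is bounded away from zero on $(-\ell,\ell)^d$, and put*
$$B=(0,\ell)^{J^c},\qquad S_1=(0,1)^J\times B,\qquad S_2=(1,\infty)^J\times B.$$
*There is a constant $C$, not depending on $w_1$, such that for every starting value and every bounded set $D$,*
$$\liminf_{r\to\infty}\lambda^r(D)\le Cw_1.$$
*In particular, if $w_1<1/C$, this anchored sample has no tight sequence of iterates and no fixed point.*

The marginal density of $\eta$ is bounded above, and bounded away from zero on $B-B$. By Jentzsch's theorem on positive integral operators there are $\rho>0$ and a function $\psi$ on $B$, with $0<c\le\psi\le1$, such that
$$\mathrm E_y[(1_B\psi)(Y_1)]=\rho\,\psi(y)\qquad(y\in B).$$
If $J^c$ is empty, take $\rho=\psi=1$. For $\eta\in B-B$, the conditional density of $\zeta$ is at most $C\kappa(|\zeta|^2)$. So $|\zeta|^2$ is uniformly integrable under these conditional laws, by (13), and its conditional mean is bounded away from zero.

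**Lemma 4.1.** *There are a continuous function $u$ on $\mathbb R^J$ with $u(z)\asymp|z|^2$, and constants $c_0,C_0,R_0>0$, such that for all $\eta\in B-B$*
$$\mathrm E[u(z+\zeta)\mid\eta]-u(z)\le\begin{cases}C_0&\text{for all }z,\\-c_0&\text{for }z\in\mathcal C_J,\ |z|\ge R_0.\end{cases}$$

*Proof.* The cone $\Omega_{JJ}^{1/2}\{x:x_j+\varepsilon\sum_lx_l>0\text{ for all }j\}$ contains $\overline{\mathcal C_J}\setminus\{0\}$. For small $\varepsilon>0$ its exponent still exceeds 2, so its spherical eigenvalue $\nu$ exceeds $2|J|$. Let $\varphi$ be a smooth, strictly positive function on the whole sphere that agrees with the corresponding eigenfunction near $\overline{\mathcal C_J}$. Put $u(z)=|z|^2\varphi(z/|z|)$. On $\mathcal C_J$,
$$\Delta u=(2|J|-\nu)\varphi\le-c.$$

The function $u$ is $C^1$. Away from the origin its Hessian is continuous and homogeneous of degree zero, hence bounded. As $\zeta$ is centred, Taylor's formula gives the first bound. The Hessians at $z$ and $z+v$ differ by $o(1)$ as $|z|\to\infty$ with $v$ bounded. Spherical symmetry and uniform integrability therefore give
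$$\mathrm E[u(z+\zeta)\mid\eta]-u(z)=\frac{\mathrm E[|\zeta|^2\mid\eta]}{2|J|}\,\Delta u(z)+o(1),$$
uniformly in $\eta$. This is the second bound. ∎

**Lemma 4.2.** *For all $x\in S_2$ and $t\ge1$, $\ \mathrm P_x(Z_1,\dots,Z_t\in S_2)\ge\rho^te^{-C\sqrt t}$.*

*Proof.* With probability at least $c$, a step keeps $Y$ in $B$ and increases every coordinate of $Z^J$ by at least $\ell/2$. Require this of the first $\lceil C'\sqrt t\,\rceil$ steps. The walk $Y$ then stays in $B$ for $t$ further steps with probability at least $c\rho^t$. Given such a path, Kolmogorov's inequality shows that $\Xi$ moves by at most $C''\sqrt t$ during these steps with probability at least $1/2$. By (6), the walk stays in $S_2$ if $C'$ is large enough. ∎

**Proof of Theorem 4.1:** Let
$$z(x)=z_0+\Omega_{JJ}^{1/2}(x_J-Ay),\qquad U(x)=u(z(x)).$$
A step of the walk changes $z(x)$ by $\zeta$. Choose $z_0$ so deep in $\mathcal C_J$ that $z(x)\in\mathcal C_J$, $|z(x)|\ge R_0$ and $U(x)\ge1$ for all $x\in S_2$. For $R\ge1$ put
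$$\Phi(x)=1_{S_2}(x)\,\psi(y)\min\{U(x),R\}.$$
Condition on $\eta$, and apply Jensen's inequality and Lemma 4.1. This gives constants $c_1,C_1$, independent of $R$, with
$$K*\Phi\le\rho\,(\Phi-c_11_{\{U\le R\}})\ \text{ on }S_2,\qquad K*\Phi\le\rho\,C_1\ \text{ on }S_1.$$

The function $\mu_i^r=a_i^r1_{S_i}\lambda^r$ has mass $w_i$, and $\mu_2^{r+1}=a_2^{r+1}1_{S_2}K*(\mu_1^r+\mu_2^r)$. Hence $M_r=\int\Phi\mu_2^r$ lies in $[cw_2,R]$ and satisfies
$$M_{r+1}\le\rho\,a_2^{r+1}\big(M_r-c_1\mu_2^r\{U\le R\}+C_1w_1\big).$$

Suppose that $\liminf_r\mu_2^r\{U\le R\}>C_1w_1/c_1$. Then $M_{r+1}\le(1-\varepsilon)\rho\,a_2^{r+1}M_r$ for some $\varepsilon>0$ and all large $r$. Since $M_r$ is bounded below, $\prod_{r=1}^t\rho a_2^r$ grows exponentially. But Lemma 4.2 gives
$$w_2=\int\mu_2^t\ge w_2\,e^{-C\sqrt t}\prod_{r=1}^t\rho a_2^r,$$
which is a contradiction. So $\liminf_r\mu_2^r\{U\le R\}\le C_1w_1/c_1$ for every $R$.

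Finally,
$$\lambda^{r+1}(D)\le w_1+\mu_2^r\{U\le R\}+\sup_{x:\,U(x)>R}\mathrm P_x(Z_1\in D),$$
and the last term tends to zero as $R\to\infty$. ∎

Regular kernels satisfy (13). Taking $w_1=1/n$ with $n$ large completes the proof of Theorem 2.1.

## 5 Examples

Call a kernel *safe* if every anchored sample has a fixed point.

### 5.1 Tilted and spherical kernels

When $\Omega$ is diagonal, the harmonic function of $\mathcal C_J$ is $\prod_{j\in J}z_j$, so $p_J=|J|$. Together with (4), this gives the following.

**Corollary 5.1.** *Let $K$ be regular.*

*A. If $d=1$, then $K$ is safe.*

*B. If $d=2$, then $K$ is safe if and only if its correlation is non-negative.*

*C. If $\Omega$ is diagonal, then $K$ is safe if and only if $d\le2$. In any dimension, such a kernel yields a fixed point for every anchored sample in which no subject has more than two right-censored times.*

Consider the three kernel shapes in the bivariate example of Fan et al. (2011), with any regular profile. The ellipse tilted by $+45$ degrees is safe. The circular kernel is safe, and lies exactly on the boundary $p_{\{1,2\}}=2$. The ellipse tilted by $-45$ degrees is unsafe at every bandwidth. The rectangles in that example are all bounded, so the difference does not appear there.

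### 5.2 The critical dimension

**Corollary 5.2.** *If $d\le4$, there is an $\Omega$ for which every regular kernel is safe. If $d\ge5$, no elliptical kernel is safe, whether regular or not.*

*Proof.* For a unit vector $e\in\mathbb R^k$, the polynomial $k\langle z,e\rangle^2-|z|^2$ is harmonic. So the circular cone $\mathcal D_k$ with half-angle $\arccos(k^{-1/2})$ has exponent exactly 2.

Let $d=4$ and $\Omega=(1+t)I-t\mathbf 1\mathbf 1^T$ with $0<t<1/3$. Pairs satisfy (4). For $|J|=k$, the inward unit normals to the facets of $\mathcal C_J$ have mutual inner product $\varrho=t/\{1-(k-2)t\}$. The inscribed circular cone therefore has half-angle $\vartheta$ with
$$\sin^2\vartheta=\{1+(k-1)\varrho\}/k.$$
It contains a copy of $\mathcal D_k$ when $\varrho\ge(k-2)/(k-1)$. For $k=4$ this means $t\ge2/7$. For $k=3$ it holds at $t=1/3$, where $\mathcal C_J$ strictly contains $\mathcal D_3$ and so $p_J<2$. (This cone also arises in the three-pursuer problem of Bramson and Griffeath, 1991.) By continuity, every $p_J\le2$ when $t$ is slightly less than $1/3$. Principal submatrices deal with $d<4$.

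Now let $d\ge5$. Condition (13) holds for $|J|\le3$, because $K$ is bounded and integrable on $\mathbb R^d$. By Theorem 4.1 it is enough to find a pair or a triple with $p_J>2$.

Let $v_1,\dots,v_5$ be unit vectors along five edges of $\Omega^{1/2}(0,\infty)^d$. By (4) we may assume that all $g_{jl}=\langle v_j,v_l\rangle$, $j\ne l$, are non-positive. Since $|\sum v_j|^2>0$, we have $\sum_{j<l}g_{jl}>-5/2$. Each pair lies in three of the ten triples. So some triple, say $J=\{1,2,3\}$, has $g_{12}+g_{13}+g_{23}>-3/4$. Its solid angle $\omega$ satisfies (Van Oosterom and Strackee, 1983)
$$\tan\frac\omega2=\frac{\sqrt{\det(g_{jl})_{j,l\in J}}}{1+g_{12}+g_{13}+g_{23}}<4.$$
Thus
$$\omega<2\arctan4<2.652<2.655<2\pi(1-1/\sqrt3),$$
and the last number is the solid angle of $\mathcal D_3$. Among spherical domains of a given area, a cap has the smallest first Dirichlet eigenvalue (Sperner, 1973; Friedland and Hayman, 1976). Hence $p_J>2$. ∎

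### 5.3 A study with a closing date

Suppose follow-up ends at time $b$, so that a subject with no event contributes the box $S_*=(b,\infty)^d$. Let $w_*\in(0,1)$ be its frequency. In this example the kernel is Gaussian with covariance $h^2\Sigma$, and we assume $p_{\{1,\dots,d\}}>2$. Define
$$\beta=1+\sum_{k\ge1}\mathrm P_0(Z_1,\dots,Z_k>0),$$
which does not depend on $h$. The two propositions below are proved in the appendix.

**Proposition 5.1.** *The constant $\beta$ is finite. Suppose all boxes other than $S_*$ are bounded and lie in $(-\infty,b)^d$.*

*A. If $w_*>1-1/\beta$, there is no fixed point for any $h$.*

*B. If $w_*<1-1/\beta$, there is a fixed point for all large $h$.*

*C. If the bounded boxes are at positive distance from $S_*$, then, whatever $w_*$ is, there is no fixed point once $h$ is small enough.*

Take $d=3$ and $\Sigma=I$, so that the coordinates of the walk are independent. Sparre Andersen's formula (Feller, 1971, Ch. XII) and an evaluation of Watson (1939) give
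$$\beta=\sum_{k\ge0}\binom{2k}{k}^34^{-3k}=\frac{\pi}{\Gamma(3/4)^4}.$$
The threshold is then $1-1/\beta\approx0.282$.

Failure does not depend on the absence of partly censored subjects.

**Proposition 5.2.** *Fix $h$, and fix a list of boxes consisting of $S_*$ and boxes disjoint from it, at least one of them bounded. Let $w_0$ be the total frequency of the bounded boxes, and $w'$ that of the unbounded boxes other than $S_*$. There is an $\varepsilon>0$ such that no fixed point exists when $w_0<\varepsilon$ and $w'<\varepsilon w_0$.*

These inequalities define an open set of frequencies. If subjects are sampled independently with box probabilities in this set, the estimate fails to exist with probability tending to one.

## 6 Discussion

For bounded observations, the shape of the kernel can be chosen freely. Under right censoring it also decides whether an estimate is guaranteed to exist. For bivariate data and a regular kernel, the rule is to avoid negative correlation. With three or more failure times, the spherical default is already unsafe.

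A numerical implementation will truncate the domain, and will then always have a fixed point. This can hide the problem. By the argument of §3.3, any tight sequence of truncated fixed points with $N\to\infty$ has a subsequence converging to a true fixed point. When there is none, part of the fitted mass must recede to infinity as the artificial boundary does.

We have not addressed uniqueness of the fixed point or convergence of the iterates. For an unsafe kernel we have not classified all the samples that have a fixed point. The locally linear and quadratic algorithms have a nonlinear smoothing step, so (5) is not available for them, and their behaviour under right censoring remains open.

## A Appendix

We use §4 with $J=\{1,\dots,d\}$, so that $\rho=1$, and with $S_2$ translated to $S_*$. The function $U\ge0$ then grows quadratically and satisfies
$$K*U\le U-c_0\ \text{ on }S_*,\qquad K*U\le U+C_0\ \text{ everywhere.}\tag{14}$$
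Write $\pi_k(x)=\mathrm P_x(Z_1,\dots,Z_k\in S_*)$.

Suppose $\lambda=K*(V\lambda)$, where $\lambda\ge0$ is integrable and nonzero and $V=\sum a_i1_{S_i}$ has positive weights. Put $\mu_*=a_*1_{S_*}\lambda$, and let $\mu_0$ be the part of $V\lambda$ contributed by the bounded boxes. Then $0<\int\mu_*<\infty$, and $\int\mu_*\ge a_*^t\int\pi_t\,\mu_*$ for every $t$. By Lemma 4.2,
$$a_*\le1.\tag{15}$$

### A.1 Proof of Proposition 5.1

Let $\Pi=\sum_{k\ge1}\pi_k$. For $x\in S_*$, the mean exit time from $S_*$ is $1+\Pi(x)$. By (14) and optional stopping it is at most $U(x)/c_0$. For every $x$,
$$\Pi(x)=\int_{S_*}K(x'-x)\{1+\Pi(x')\}\,dx'.\tag{16}$$
So $\Pi$ is finite and continuous, and $\beta=1+\Pi(b\mathbf 1)<\infty$.

The function $\Pi$ is non-decreasing in each coordinate, and depends on $x$ and $h$ only through $(x-b\mathbf 1)/h$. On the bounded boxes, therefore, $\Pi\le\beta-1$, and $\Pi\to\beta-1$ uniformly as $h\to\infty$. On $S_*$ we have $\Pi(x')\le C(1+|x'-b\mathbf 1|^2/h^2)$. In case C, (16) and the Gaussian tail then show that $\Pi\to0$ uniformly on the bounded boxes as $h\to0$.

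Iterating $\mu_*=a_*1_{S_*}K*(\mu_0+\mu_*)$ gives
$$\int\mu_*=\sum_{k=1}^ta_*^k\int\pi_k\,\mu_0+a_*^t\int\pi_t\,\mu_*.$$
By (15) and dominated convergence, the last term tends to zero. Hence
$$\int\mu_*\le\int\Pi\mu_0,\qquad\text{with equality if }a_*=1.\tag{17}$$

At a fixed point, $\int\mu_*=w_*$ and $\int\mu_0=1-w_*$. So (17) gives $w_*\le(1-w_*)\sup\Pi$, the supremum being over the bounded boxes. This proves A and C.

For B, take the limit $(\lambda,a)$ of truncated fixed points from §3.3. It has $\int\mu_0=1-w_*$, and $\int\mu_*\le w_*$ by Fatou's lemma. For large $h$ we have $\int\Pi\mu_0>w_*$, so (17) forces $a_*<1$. Then $V_J\le a_*<1$ for every nonempty $J$, which gives (7). By the remark in §3.3, $\lambda$ is a fixed point. ∎

### A.2 Proof of Proposition 5.2

Suppose $\lambda$ is a fixed point. Since $\lambda\ge K*\mu_0$ and $K$ is Gaussian, every box has $\lambda(S_i)\ge cw_0$. The weights $a_i$ of the unbounded boxes other than $S_*$ therefore add to at most $\varepsilon/c$. We take $\varepsilon\le c/2$. Let $V'$ be the part of $V$ contributed by all the unbounded boxes. By (15), $V'\le1$ on $S_*$, and $V'\le1/2$ elsewhere.

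Put $\Psi=U+C_0+2c_0$ and $\Psi_R=\min(\Psi,R)$, where $R\ge C_0+2c_0$. Jensen's inequality and (14), applied on $S_*$ and off it, give
$$V'\cdot(K*\Psi_R)\le\Psi_R-c_01_{\{\Psi\le R\}}.$$
Integrating $\lambda=K*(\mu_0+V'\lambda)$ against $\Psi_R$ yields
$$c_0\,\lambda\{\Psi\le R\}\le\int(K*\Psi)\,\mu_0\le Cw_0.$$
Letting $R\to\infty$ gives $w_0\ge c_0/C$. This is impossible if also $\varepsilon\le c_0/C$. ∎
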